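# Polynomial argmin for piecewise analytic functions: a sharp degree threshold for exponential convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial argmin of Henrion, Korda and Lasserre approximates a function $f$ of $n$ variables by a minimizer in $y$ of a polynomial $p(x,y)$. We ask how large the degree $m$ of $p$ in $y$ must be for the error to decay exponentially in the degree $d$ of $p$ in $x$, when $f$ is piecewise analytic on a semialgebraic partition. The answer has three parts. (i) The degree $m=2^{n+1}$ always suffices, whatever the number of pieces and however they meet. (ii) No smaller degree does, even for the $\ell^1$ norm on a cube: for $2\le m<2^{n+1}$ its error is $e^{-\Theta(\sqrt d)}$, as with rational functions. (iii) We find the exact threshold for each partition and for each piecewise constant function. We also give a semidefinite program that attains exponential accuracy from samples, with high probability and without being given the partition.

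## 1. Introduction

A function with jumps or kinks is approximated slowly by polynomials, and typically at a root-exponential rate by rational functions. Henrion, Korda and Lasserre [HKL] use instead the approximant
$$
\hat f_p(x):=\min\Big\{\arg\min_{y\in Y}p(x,y)\Big\},\qquad p(x,y)=\sum_{k=1}^m h_k(x)y^k,\quad \deg h_k\le d. \tag{1.1}
$$
It jumps when the global minimum passes from one well of $p(x,\cdot)$ to another.

The degrees $d$ and $m$, called $d_x$ and $d_y$ in [HKL], have different roles. The degree $m$ limits the number of wells. It alone determines the size of the semidefinite blocks used to fit $p$, and of the univariate problem solved at each evaluation. The case $m=2$ is essentially rational approximation, while the exact representations in [HKL] take $m=2N$ for a function with $N$ pieces. This suggests a question: *for which fixed $m$ does the argmin converge exponentially in $d$?*

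### Contribution

We attach to each semialgebraic partition of a bounded subset of $\mathbb R^n$ an integer $\kappa\le 2^n$, its *corner number*. We prove, for $m\ge2$, that

> the error decays exponentially in $d$ for every piecewise analytic function on the partition if and only if $m\ge 2\kappa$.

Errors are taken in measure, and the rates are the same in $L^1$ when $Y$ is compact. In more detail:

- The degree $2\kappa$ suffices (Theorem 2.4). Thus quartics suffice on the line and degree eight suffices in the plane, for any number of pieces.
- For every piecewise constant function and every $m\ge2$, the rate is either at least exponential or exactly root-exponential. A condition on univariate polynomials decides which (Theorem 3.2). In the worst case the threshold is $2\kappa$ (Corollary 3.4).
- Every function with distinct pieces, whose values stay away from the ends of $Y$, needs $m>\kappa$ (Theorem 3.7).
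- Jumps are not the cause. With $Y=\mathbb R$, the threshold of $|x_1|+\dots+|x_n|$ is exactly $2^{n+1}$ (Theorem 3.8).

So the block size needed for exponential convergence is bounded independently of the number of pieces, but in the worst case it is exponential in the dimension.

**Prior work and novelty.** The argmin approximant was analyzed in [MPW], with $L^1$ rates $O(d^{-1/2})$ for Lipschitz functions and $O(d^{-1/4})$ for univariate functions of bounded variation. There the degree in $y$ grows too. The exact representations of [HKL] concern piecewise polynomials on cells of the form $\{g_i<g_j\ \forall j\ne i\}$, and rates are left open. He et al. [HCC] approximate a univariate function with two analytic pieces exponentially well by a root of a quadratic equation, storing the choice of root separately. As in both works, our local models are products over pieces.

Root-exponential rates for rational functions go back to Newman [N]; see [BHH] for multivariate upper bounds. We know of no earlier exponential rate for general partitions with $m$ independent of the number of pieces, and of no root-exponential lower bound for $m>2$.

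Several ideas are borrowed. Newman's product and his integral inequality underlie Lemmas 2.2 and 3.1. Combining sign conditions through rational approximations of only constant accuracy is the device of Beigel, Reingold and Spielman [BRS]. Our corners are elementary analogues of the fans of real algebraic geometry, whose size also obeys the bound $2^n$ [ABR]. The chain of subspaces in Theorem 3.2 is a form of facial reduction [BW], and the counting argument in Section 4 is from [CC].

### Outline

Section 2 constructs the approximants and Section 3 proves the lower bounds. Section 4 treats samples.

## 2. Exponentially accurate representations

### Notation and definitions

Throughout, $m\ge2$, and $Y$ is either $\mathbb R$ or a compact interval of positive length. Let $\mathcal P_m$ be the span of $y,\dots,y^m$, with the Euclidean norm on coefficients. Let $\mathcal P_{d,m}$ be the space of polynomials $p$ in (1.1). We put $\hat f_p(x)=\infty$ where (1.1) is undefined.

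Fix nonzero $g_1,\dots,g_s\in\mathbb R[x]$. A *sign set* is a set $\{x:\omega_lg_l(x)>0\ \forall l\}$ with $\omega\in\{\pm1\}^s$. A *partition* consists of disjoint nonempty bounded cells $X_1,\dots,X_N$, each a union of sign sets. Up to a null set, every finite semialgebraic partition of a bounded set has this form. Put $X=\bigcup X_i$, normalize so that $|g_l|\le1$ on $X$, and define the compact set
$$X^\varepsilon=\{x\in X:\ |g_l(x)|\ge\varepsilon\ \ \forall l\}.$$

A function $f:X\to Y$ is *piecewise analytic* if $f=f_i$ on $X_i$, with $f_i$ real analytic near $\overline{X_i}$. Its approximation error is
$$
E_{d,m}(f)=\inf\Big\{\varepsilon>0:\ \exists\, p\in\mathcal P_{d,m}\setminus\{0\},\ \ \operatorname{vol}\{x\in X:|\hat f_p(x)-f(x)|>\varepsilon\}\le\varepsilon\Big\}.
$$
For compact $Y$, the best $L^1$ error lies between $E_{d,m}(f)^2$ and a constant times $E_{d,m}(f)$. None of our proofs depends on how ties are broken in (1.1).

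The letters $c,C$ denote positive constants that may change from line to line. They may depend on the partition, $f$, $Y$ and $m$, but not on $\varepsilon$, $d$, or the scale $T$ below. We write $E_{d,m}(f)=e^{-\Theta(\sqrt d)}$ if $e^{-C\sqrt d}\le E_{d,m}(f)\le e^{-c\sqrt d}$ for all large $d$.

We use four classical results.

**(R)** *Remez inequality* [BG]. If $V\subset\mathbb R^n$ is a convex body, $B\subset V$ has positive measure and $g$ is a polynomial of degree at most $k$, then
$$\sup_V|g|\le(4n\operatorname{vol}V/\operatorname{vol}B)^k\sup_B|g|.$$
Hence $\operatorname{vol}\{x\in V:|g|\le\varepsilon\}\le C\varepsilon^c$ for fixed $g\neq0$, and
$$\operatorname{vol}(X\setminus X^\varepsilon)\le C\varepsilon^c. \tag{2.1}$$

**(S)** *Bernstein–Walsh–Siciak theorem* [S]. A function that is real analytic near a compact subset of $\mathbb R^n$ is approximated uniformly on it by polynomials of degree $k$ with error $O(e^{-ck})$.

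**(Ł)** *Łojasiewicz inequality* [BCR, §2.6]. Let $F_1,F_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $F_1$ vanishes wherever $F_2$ does, then $|F_1|\le C|F_2|^\theta$ for some $\theta\in(0,1]$.

**(H)** *Resolution of singularities* [H]. Let $G=g_1\cdots g_s$. There are a nonsingular real algebraic set $Z$ of dimension $n$ in a Euclidean space and a proper regular map $\varphi:Z\to\mathbb R^n$ with two properties. First, over $\{G\neq0\}$ the map $\varphi$ has a rational inverse $\psi$, whose denominator does not vanish there. Second, near each point of $Z$, in suitable analytic coordinates centered at that point, $G\circ\varphi$ is a monomial times a nonvanishing analytic function. By unique factorization, so is each $g_l\circ\varphi$. To place $Z$ in a Euclidean space one uses that real projective space is affine [BCR, §3.4].

### 2.1. Corners

Let $U_T=[e^{-2T},e^{-T}]^n$. Sign vectors $\sigma\in\{\pm1\}^n$ act on $\mathbb R^n$ coordinatewise.

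A *corner* is a pair $(\Phi,I)$ with the following properties. The map $\Phi:\mathbb R^n\to\mathbb R^n$ is polynomial with $\det D\Phi\not\equiv0$. The set $I\subset\{1,\dots,N\}$ is nonempty, and for each $i\in I$ there is a sign vector $\sigma^i$ such that
$$\Phi(\sigma^iU_T)\subset X_i\quad\text{for all large }T.$$
The *corner number* $\kappa$ is the largest value of $|I|$ over all corners.

The $\sigma^i$ are distinct, so $\kappa\le2^n$. Moreover $\Phi(0)\in\overline{X_i}$ for $i\in I$, so $\kappa$ is at most the largest number of cell closures with a common point.

**Example 1.** A grid of boxes with an interior vertex $v$ has $\kappa=2^n$, as $\Phi(u)=v+u$ shows. A generic Voronoi partition has $\kappa\le n+1$. A disk cut into $N$ sectors has $\kappa\le4$, although all $N$ cells meet at its center.

### 2.2. From local to global models

The first lemma shows that, when points are separated by rational functions, only the cells of a corner need to be handled together.

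**Lemma 2.1.** *There are corners $(\Phi_j,I_j)$, rational functions $w_j\ge0$ with positive denominators on $X$, $j=1,\dots,J$, and $\lambda\in(0,1)$ such that for all $x\in X_i$,*
$$\max_j w_j(x)\ge1,\qquad w_j(x)\le\lambda\ \text{ whenever } i\notin I_j .$$

*Proof.* Apply (H). The closure $Z_0$ of $\psi(X)$ is compact because $\varphi$ is proper. For $\xi\in Z_0$, choose an open coordinate cube $V_\xi$ centered at $\xi$ on which $g_l\circ\varphi=u^{\alpha_l}e_l(u)$, with $e_l$ nonvanishing. Each open orthant of $V_\xi$ is mapped into one sign set. Let $I(\xi)$ consist of those $i$ for which some orthant is mapped into $X_i$. Since $X_i$ is open and the orthants are dense in $V_\xi$,
$$x\in X_i,\ \psi(x)\in V_\xi\ \Longrightarrow\ i\in I(\xi).$$

Let $\Phi$ be the Taylor polynomial of $\varphi$ at $u=0$ of degree $M>2\max_l|\alpha_l|$. As $\det D\varphi\not\equiv0$, we have $\det D\Phi\not\equiv0$ if $M$ is large. On each $\sigma U_T$, for large $T$,
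$$|g_l\circ\Phi-g_l\circ\varphi|\le Ce^{-MT}<|g_l\circ\varphi|.$$
So $\Phi$ and $\varphi$ map $\sigma U_T$ into the same sign set, and $(\Phi,I(\xi))$ is a corner.

By the Lebesgue number lemma, there is $\rho>0$ such that every open ball of $Z_0$ of radius $2\rho$ lies in some $V_\xi$. Take a finite $\rho$-net $\zeta_1,\dots,\zeta_J$ of $Z_0$. Let $I_j=I(\xi)$, where $V_\xi$ contains the ball of radius $2\rho$ about $\zeta_j$. With $\beta>\max\{4\rho^2,(\operatorname{diam}Z_0)^2\}$, put
$$w_j(x)=\frac{\beta-|\psi(x)-\zeta_j|^2}{\beta-\rho^2},\qquad\lambda=\frac{\beta-4\rho^2}{\beta-\rho^2}.$$
Some $\zeta_j$ lies within $\rho$ of $\psi(x)$, while $i\notin I_j$ forces $|\psi(x)-\zeta_j|\ge2\rho$. ∎

The second lemma tells the cells apart.

**Lemma 2.2.** *For $\varepsilon,\tau\in(0,\frac12)$ there are rational functions $\chi_1,\dots,\chi_N:\mathbb R^n\to[0,1]$, with positive denominators and degree at most $C\log(1/\varepsilon)\log(1/\tau)$, such that $|\chi_i-\mathbf 1_{X_i}|\le\tau$ on $X^\varepsilon$. Here $C$ depends only on the partition.*

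*Proof.* Let $Q(t)=\prod_{j=0}^{\lceil\log_2(1/\varepsilon)\rceil}(t+2^{-j})$. For $t\in[\varepsilon,1]$, each ratio $|2^{-j}-t|/(2^{-j}+t)$ is at most $1$, and one is at most $1/3$. Therefore
$$R(t)=\frac{Q(t)^{2k}}{Q(t)^{2k}+Q(-t)^{2k}}$$
is at least $1-9^{-k}$ on $[\varepsilon,1]$. Its denominator is positive on $\mathbb R$, and $R(t)+R(-t)=1$.

The $2^s$ products $\prod_lR(\omega_lg_l(x))$ are thus nonnegative with sum $1$. For $x\in X^\varepsilon$, the product belonging to the sign set of $x$ is at least $1-s9^{-k}$. Take the least $k$ with $s9^{-k}\le\tau$, and let $\chi_i$ be the sum of the products over the nonempty sign sets in $X_i$. ∎

High accuracy, $\tau\approx\varepsilon$, costs degree $\log^2(1/\varepsilon)$. The argmin needs only a fixed $\tau$, because the $\chi_i$ merely decide which well is deepest.

Call a rational function depending on $\varepsilon$ *short* if its numerator and denominator have degree $O(\log(1/\varepsilon))$ and its denominator is positive on $X$. Sums and products of boundedly many short functions are short.

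**Lemma 2.3.** *Let $f:X\to Y$. Suppose that for each index set $I$ of a corner and each small $\varepsilon$ there is a polynomial $p_I(x,y)$ of degree at most $m$ in $y$, with short coefficients, such that*
$$
p_I(x,y)-p_I(x,f(x))\ge\begin{cases}\varepsilon^{C}&\text{if } i\in I,\\-\varepsilon^{-C}&\text{if } i\notin I,\end{cases} \tag{2.2}
$$
*whenever $x\in X_i\cap X^\varepsilon$, $y\in Y$ and $|y-f(x)|\ge\varepsilon$. Then for each small $\varepsilon$ there is $p\in\mathcal P_{d,m}$, with $d=O(\log(1/\varepsilon))$, such that*
$$
p(x,y)-p(x,f(x))\ge1\qquad\text{for }x\in X^\varepsilon,\ y\in Y,\ |y-f(x)|\ge\varepsilon. \tag{2.3}
$$
*Consequently $E_{d,m}(f)\le e^{-cd}$ for all large $d$.*

*Proof.* Let $\tilde p=\sum_jw_j^k\,p_{I_j}$. If $x\in X_i$ and $w_j(x)\ge1$, then $i\in I_j$. So for $x,y$ as in (2.3),
$$\tilde p(x,y)-\tilde p(x,f(x))\ge\varepsilon^C-J\lambda^k\varepsilon^{-C}\ge\varepsilon^C/2$$
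with a suitable $k=O(\log(1/\varepsilon))$. The coefficients of $\tilde p$ are short. Multiply $\tilde p$ by the product of their denominators, which has a positive minimum on $X^\varepsilon$. Rescaling and discarding the terms free of $y$ gives (2.3).

By (2.3), for $x\in X^\varepsilon$ the minimum of $p(x,\cdot)$ on $Y$ is attained, and every minimizer is within $\varepsilon$ of $f(x)$. The last claim now follows from (2.1). ∎

### 2.3. Piecewise analytic functions

**Theorem 2.4.** *Let $f$ be piecewise analytic and let $m\ge2\kappa$, for instance $m=2^{n+1}$. Then for each small $\varepsilon$, (2.3) holds for some $p\in\mathcal P_{d,m}$ with $d=O(\log(1/\varepsilon))$. In particular $E_{d,m}(f)\le e^{-cd}$ for all large $d$.*

*Proof.* By (S), followed by (R), there are polynomials $F_i$ of degree $O(\log(1/\varepsilon))$ with
$$|F_i-f_i|\le\varepsilon/4\ \text{ on }X_i,\qquad|F_i|\le\varepsilon^{-C}\ \text{ on }X. \tag{2.4}$$
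Take $\tau=1/4$ in Lemma 2.2 and define
$$p_I(x,y)=\prod_{k\in I}\Big[(y-F_k(x))^2+\varepsilon^2\big(\tfrac12-\chi_k(x)\big)\Big].$$
Its coefficients are short and its degree in $y$ is $2|I|\le m$.

Let $x\in X_i\cap X^\varepsilon$. Each factor with $k\ne i$ is at least $\varepsilon^2/4$ for all $y$. If $i\notin I$, then $p_I(x,y)\ge0$ and $p_I(x,f(x))\le\varepsilon^{-C}$, which gives (2.2).

If $i\in I$, the $i$-th factor is at most $\varepsilon^2/16-\varepsilon^2/4$ at $y=f(x)$. It is at least $9\varepsilon^2/16-\varepsilon^2/2>0$ when $|y-f(x)|\ge\varepsilon$. So the difference in (2.2) is at least $(3\varepsilon^2/16)^{|I|}$. Lemma 2.3 applies. ∎

**Remark 2.5 (The rational rate).** For every $m\ge2$ and every piecewise analytic $f$, Newman's method gives $E_{d,m}(f)\le e^{-c\sqrt d}$ for large $d$. Indeed, let $\tau$ be a large power of $\varepsilon$. By (2.4), the rational function $a/b=\sum_i\chi_iF_i$, with $b>0$, is within $\varepsilon$ of $f$ on $X^\varepsilon$. Its degree is $O(\log^2(1/\varepsilon))$. For $p=by^2-2ay$, the function $\hat f_p$ is the projection of $a/b$ onto $Y$.

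### 2.4. Piecewise constant functions

A particular function may need a smaller degree. For $b\in Y$, let $K_b\subset\mathcal P_m$ be the closed convex cone of polynomials that attain their minimum over $Y$ at $b$. Call a finite set $S\subset Y$ *$m$-admissible* if there is a subspace $W\ne\{0\}$ of $\mathcal P_m$ such that
$$\operatorname{span}(W\cap K_b)=W\qquad\text{for every }b\in S. \tag{2.5}$$
This property persists when $m$ increases. Let $\mu(S)$ be the least $m\ge2$ for which it holds. The line spanned by $\prod_{b\in S}(y-b)^2$, less its constant term, shows that $\mu(S)\le2|S|$.

For $f$ equal to a constant $b_i$ on each $X_i$, define
$$m(f)=\max_{\text{corners }(\Phi,I)}\mu\big(\{b_i:i\in I\}\big).$$

**Lemma 2.6.** *If $f$ is piecewise constant and $m\ge m(f)$, then $E_{d,m}(f)\le e^{-cd}$ for all large $d$.*

*Proof.* Given a corner $(\Phi,I)$, choose $W$ satisfying (2.5) for $S=\{b_i:i\in I\}$. For $i\in I$, choose $q_i\neq0$ in the interior of $W\cap K_{b_i}$ relative to $W$. There is $\rho\in(0,1)$ such that
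$$q_i(y)-q_i(b_i)\ge\rho|y-b_i|^m\qquad\text{for }y\in Y,\ |y-b_i|\le\rho.$$
With a small fixed $\tau$ in Lemma 2.2, put
$$r=\sum_{k=1}^N b_k\chi_k,\qquad p_I(x,y)=\sum_{k\in I}\chi_k(x)q_k(y)+\varepsilon^{m+1}(y-r(x))^2.$$

Let $x\in X_i\cap X^\varepsilon$. Each $q_k$ is bounded below on $Y$ and $0\le\chi_k\le1$. Hence the difference in (2.2) is at least $-C$.

Now let $i\in I$. If $\tau$ is small enough, then $|r(x)-b_i|\le\rho/4$. Also $\sum_{k\in I}\chi_k(x)q_k-\frac12q_i$ is an element of $W$ close to $\frac12q_i$, so it lies in $K_{b_i}$. The difference in (2.2) is therefore at least $\frac12\rho\varepsilon^m-\varepsilon^{m+1}$ when $\varepsilon\le|y-b_i|\le\rho$. It is at least $\frac12\rho^2\varepsilon^{m+1}$ when $|y-b_i|\ge\rho$. Lemma 2.3 applies. ∎

## 3. Lower bounds

### 3.1. Reflection at a corner

A polynomial of degree $o(T^2)$ has the same modulus, up to a factor $e^{o(T)}$, at a typical point of $U_T$ and at all its reflections. A well required in one cell of a corner therefore leaves a trace in all the others.

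**Lemma 3.1.** *Let $(\Phi,I)$ be a corner. There is $A\ge1$ such that the following holds for all large $T$. Let $B\subset\mathbb R^n$ be a Borel set with $\operatorname{vol}B\le e^{-AT}$, and let $P_1,\dots,P_r\in\mathbb R[u]$ have degree at most $D$, where $D\geq1$. Put $\Lambda=10\,n\,4^nrD/T$. Then there is $u\in U_T$ such that, for all $j,\sigma,\sigma'$,*
$$\Phi(\sigma u)\notin B,\qquad|P_j(\sigma u)|\le e^{\Lambda}|P_j(\sigma'u)|,\qquad P_j(\sigma u)\ne0\ \text{ unless }P_j\equiv0.$$

*Proof.* Draw $u$ from the probability measure $T^{-n}\,du/(u_1\cdots u_n)$ on $U_T$. Its density is at most $e^{2nT}$.

Let $\delta=e^{-AT/2}$. By (R), the part of $[-1,1]^n$ where $|\det D\Phi|\le\delta$ has volume at most $C\delta^c$. On the remaining part, $\Phi$ is at most $(\deg\Phi)^n$-to-one by Bézout's theorem. By the area formula, $\Phi^{-1}(B)$ has volume at most $C\delta$ there. So, for $A$ large, the probability that some $\Phi(\sigma u)$ lies in $B$ is at most $1/4$.

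Newman's inequality states that for $a\in\mathbb C$,
$$\int_0^\infty\left|\log\left|\frac{t+a}{t-a}\right|\right|\frac{dt}t\le\frac{\pi^2}2<5.$$
Indeed, for given $|a|>0$ the integrand is largest when $a$ is real, and the integral is then $4\sum_{k\ge0}(2k+1)^{-2}$.

Suppose $P_j\not\equiv0$. If $\sigma,\sigma'$ differ in one coordinate, factor $P_j$ in that variable and apply Fubini's theorem. This gives
$$\mathbb E\,\big|\log|P_j(\sigma u)/P_j(\sigma'u)|\big|\le5D/T.$$
For arbitrary $\sigma,\sigma'$ the bound is $5nD/T$. By Markov's inequality, the sum of these absolute logarithms over all such $j$ and all $\sigma,\sigma'$ is at most $\Lambda$ with probability at least $1/2$. The last condition of the lemma holds almost surely. ∎

### 3.2. Piecewise constant functions

**Theorem 3.2.** *Let $f$ be piecewise constant. If $m\ge m(f)$, then $E_{d,m}(f)\le e^{-cd}$ for all large $d$. If $2\le m<m(f)$, then $E_{d,m}(f)=e^{-\Theta(\sqrt d)}$.*

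*Proof.* By Lemma 2.6 and Remark 2.5, only the lower bound remains. Choose a corner $(\Phi,I)$ whose set of values is not $m$-admissible. Since (2.5) fails for every nonzero subspace, there is a chain
$$\mathcal P_m=W_0\supsetneq W_1\supsetneq\dots\supsetneq W_k=\{0\},\qquad W_{l+1}=\operatorname{span}(W_l\cap K_{b_{i_l}}),\quad i_l\in I.$$
Consider the compact semialgebraic set of pairs $(q,z)\in\mathcal P_m\times Y$ with $\|q\|=1$, $q\in K_z$ and $|z-b_{i_l}|\le1$. On it, $z=b_{i_l}$ and $q\in W_l$ imply $q\in W_{l+1}$. By (Ł), there are $C_1\ge1$ and $\theta\in(0,1]$, valid for all $l<k$, such that on this set
$$\operatorname{dist}(q,W_{l+1})\le C_1\big(|z-b_{i_l}|+\operatorname{dist}(q,W_l)\big)^\theta. \tag{3.1}$$

Suppose $E_{d,m}(f)<e^{-AT}$ with $T$ large. Then for some $p\ne0$, the set $B=\{|\hat f_p-f|>e^{-AT}\}$ has volume at most $e^{-AT}$. Let $P_1(u),\dots,P_m(u)$ be the coordinates of $p(\Phi(u),\cdot)$ in an orthonormal basis adapted to the chain. They have degree $O(d)$. They are not all zero, because the image of $\Phi$ has interior points.

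Take $u$ from Lemma 3.1, so that $\Lambda=O(d/T)$, and set
$$q_\sigma=\frac{p(\Phi(\sigma u),\cdot)}{\|p(\Phi(\sigma u),\cdot)\|},\qquad\delta_l=\max_\sigma\operatorname{dist}(q_\sigma,W_l).$$
Comparing coordinates gives $\delta_l\le e^{2\Lambda}\operatorname{dist}(q_\sigma,W_l)$ for *every* $\sigma$.

For $\sigma=\sigma^{i_l}$, the point $\Phi(\sigma u)$ lies in $X_{i_l}\setminus B$. So $q_\sigma$ has a minimizer within $e^{-T}$ of $b_{i_l}$, and (3.1) yields
$$\delta_{l+1}\le C_1e^{2\Lambda}(e^{-T}+\delta_l)^\theta.$$
Since $\delta_0=0$, induction gives $\delta_l\le(2C_1e^{2\Lambda})^le^{-\theta^lT}$. But $\delta_k=1$, so $\theta^kT\le C(1+d/T)$. This fails for $T=C_0\sqrt d$ with $C_0$ large. Hence $E_{d,m}(f)\ge e^{-AC_0\sqrt d}$. ∎

**Example 2.** Let $f=\operatorname{sign}x$ on $(-1,1)\setminus\{0\}$, and let $Y=[-a,a]$ with $a>1$. For $S=\{\pm1\}$, (2.5) forces $q'(\pm1)=0$ for all $q\in W$. For $m\le3$ the only candidate is thus the line spanned by $y^3-3y$, and it works exactly when $a\le2$. So $m(f)=3$ for $a\le2$, and $m(f)=4$ for $a>2$.

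Next we show that values at widely different scales attain the bound $\mu(S)\le2|S|$.

**Lemma 3.3.** *For each $k\ge1$ there is a set $S_k$ of $k$ interior points of $Y$ with $\mu(S_k)=2k$.*

*Proof.* After an affine change of $y$, assume $[-1,1]\subset Y$. We construct $S_k\subset[0,\frac12]$, containing $0$, with the following property:

($*$) every nonzero polynomial $q$ with $q(0)=0$, $q\ge0$ on $[-1,1]$ and $q'=0$ on $S_k$ has degree at least $2k$.

This suffices. Indeed, (2.5) implies that $q'=0$ on $S_k$ for all $q\in W$, and that $W\cap K_0\ne\{0\}$.

Take $S_1=\{0\}$. We claim that $S_{k+1}=tS_k\cup\{\frac12\}$ works for small $t>0$. Otherwise, along a sequence $t\to0$, there are counterexamples $q_t=\sum_j a_{t,j}y^j$ of norm one and degree at most $2k+1$. Passing to a subsequence,
$$q_t\to q,\qquad q_t(t\,\cdot)/\|q_t(t\,\cdot)\|\to\tilde q .$$
By ($*$) for $S_k$, the degree $e$ of $\tilde q$ is at least $2k$. The second limit gives $|a_{t,j}|t^j\le C|a_{t,e}|t^e$, so $a_{t,j}\to0$ for $j<2k$. Hence $q=y^{2k}(a+by)$.

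Nonnegativity on $[-1,1]$ gives $|b|\le a$. The condition $q'(\frac12)=0$ gives $|b|=\frac{4k}{2k+1}a$. Thus $a=b=0$, contradicting $\|q\|=1$. ∎

**Corollary 3.4.** *On every partition there is a piecewise constant $f$ with $E_{d,m}(f)=e^{-\Theta(\sqrt d)}$ for all $2\le m<2\kappa$. So the threshold in Theorem 2.4 is exact for every partition.*

*Proof.* Assign the values $S_\kappa$ to the cells of a corner with $|I|=\kappa$, and apply Theorem 3.2. ∎

**Remark 3.5 (The exponential rate is sharp).** If a piecewise constant $f$ takes at least $m$ distinct values in the interior of $Y$, then $E_{d,m}(f)\ge e^{-Cd}$. To see this, suppose $p$ achieves a small error $\varepsilon$, and normalize $\max_{x\in V}\|p(x,\cdot)\|=1$ on a closed ball $V\supset X$. For each of these values $b_i$, we have $|\partial_yp(x,b_i)|\le C\varepsilon$ on at least half of $X_i$. By (R), $|\partial_yp(x,b_i)|\le C^d\varepsilon$ on $V$. Lagrange interpolation of $\partial_yp(x,\cdot)$ then gives $1\le C^d\varepsilon$.

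### 3.3. Piecewise analytic functions

For continuous functions the wells merge at a corner. We then count critical points at several scales.

**Lemma 3.6.** *Let $f$ be piecewise analytic, and let $(\Phi,I)$ be a corner with $f_i(\Phi(0))$ interior to $Y$ for all $i\in I$. Take $A$ from Lemma 3.1 and an integer $M\ge A+1$. Let $H_i$ be the Taylor polynomial of degree $M$ of $f_i\circ\Phi$ at $0$. There is $C_0$ such that the following holds for large $d$ and $T=C_0\sqrt d$.*

*Suppose $E_{d,m}(f)<e^{-MT}$, and let $B'$ be a Borel set with $\operatorname{vol}B'\le\frac12e^{-AT}$. Then there are $u\in U_T$ with $\Phi(u)\notin B'$ and a nonzero $q\in\mathcal P_m$ with this property. For every $i\in I$ and every $\rho_0\in[e^{-(M-1)T},1]$, some open complex disc with center $H_i(u)$ and radius*
$$\rho\in[e^{-2T/3}\rho_0,\ e^{-T/3}\rho_0] \tag{3.2}$$
*contains an odd number of zeros of $q'$, counted with multiplicity.*

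*Proof.* Choose $p\neq0$ such that $B=\{|\hat f_p-f|>e^{-MT}\}$ has volume at most $e^{-MT}$. Apply Lemma 3.1 to the set $B\cup B'$ and the polynomials
$$a_{i,k}(u)=\tfrac1{k!}\,\partial_y^kp\big(\Phi(u),H_i(u)\big),\qquad i\in I,\ 1\le k\le m.$$
They have degree $O(d)$, and for each $i$ they are not all zero. So at the resulting point $u$, the polynomial $q=p(\Phi(u),\cdot)$ is nonzero. Put $\eta=1/(3m^2)$, and take $C_0$ so large that $\Lambda\le\eta T/4$.

Fix $i$ and $\rho_0$. Two nonzero terms $|a_{i,k}(u)|\rho^k$ are within a factor $e^{\eta T}$ of each other only for $\log\rho$ in an interval of length at most $2\eta T$. These intervals have total length less than $T/3$. So for some $\rho$ in (3.2), one term, of index $r$, exceeds each of the others by a factor $e^{\eta T}$.

At $\sigma^iu$ the same term dominates by a factor $e^{\eta T-2\Lambda}\ge e^{\eta T/2}$. Hence for $v\in\{u,\sigma^iu\}$, coefficientwise in $t$,
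$$
\frac{p(\Phi(v),H_i(v)+\rho t)-p(\Phi(v),H_i(v))}{a_{i,r}(v)\rho^r}=t^r+O(e^{-\eta T/2}). \tag{3.3}
$$

Take $v=\sigma^iu$, so that $\Phi(v)\in X_i\setminus B$. For large $T$, the interval $H_i(v)+[-\rho,\rho]$ lies in $Y$, and $|H_i(v)-f(\Phi(v))|\le e^{-MT}$. Thus $p(\Phi(v),\cdot)$ has a global minimizer within $2e^{-MT}\le\rho/2$ of $H_i(v)$. The polynomial (3.3) therefore attains its minimum or its maximum over $[-1,1]$ in $[-\frac12,\frac12]$. For large $T$, this forces $r$ to be even.

Now take $v=u$ and differentiate (3.3). By Rouché's theorem, $q'$ has exactly $r-1$ zeros in the disc. ∎

**Theorem 3.7.** *Let $f$ and $(\Phi,I)$ be as in Lemma 3.6. Suppose that $k$ of the germs of the $f_i$ at $\Phi(0)$, $i\in I$, are distinct. Then $E_{d,m}(f)=e^{-\Theta(\sqrt d)}$ for $2\le m\le k$.*

In particular, suppose that adjacent pieces have distinct germs at all common boundary points, and that $\overline{f(X)}$ is interior to $Y$. Then the least $m\geq2$ giving exponential convergence lies between $\kappa+1$ and $2\kappa$.

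*Proof.* Let $\Delta\not\equiv0$ be the product of the pairwise differences of the $k$ germs. By Weierstrass preparation, after a rotation $\Delta$ is a unit times a monic polynomial in one variable. So on a small ball $V$ about $\Phi(0)$ we have $\operatorname{vol}\{|\Delta|<\delta\}\le C\delta^c$. Choose $A'$ so that
$$B'=\{x\in V:|\Delta(x)|<e^{-A'T}\}$$
has volume at most $\frac12e^{-AT}$ for large $T$. Let $M\ge\max\{A+1,A'+2\}$.

Suppose $E_{d,m}(f)<e^{-MT}$, with $T=C_0\sqrt d$ large. Apply Lemma 3.6 with $\rho_0=e^{-(M-1)T}$. The $k$ centers $H_i(u)$ are at mutual distance at least $ce^{-A'T}$, so the $k$ discs are disjoint. Each contains a zero of $q'$, whence $m-1\ge k$, a contradiction. Remark 2.5 gives the upper bound. ∎

**Theorem 3.8.** *Let $f(x)=|x_1|+\dots+|x_n|$ on $(-1,1)^n$, partitioned into orthants. Let $Y\supset[0,n]$ contain $0$ in its interior. Then*
$$E_{d,m}(f)=e^{-\Theta(\sqrt d)}\quad\text{for }2\le m<2^{n+1},$$
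*whereas for $m\ge2^{n+1}$ we have $E_{d,m}(f)\le e^{-cd}$ for all large $d$.*

*Proof.* By Theorem 2.4 and Remark 2.5, only the lower bound remains. Index the cells by $\omega\in\{\pm1\}^n$. The map
$$\Phi(u)=(u_1,\ u_1u_2,\ \dots,\ u_1\cdots u_n)$$
defines a corner involving all of them. With $M\ge\max\{A+1,2n+1\}$ we have $H_\omega=\sum_j\omega_j\Phi_j$.

Suppose $E_{d,m}(f)<e^{-MT}$, with $T=C_0\sqrt d$ large. Take $u$ and $q$ from Lemma 3.6 with $B'=\emptyset$. Put $x=\Phi(u)$ and $x_0=1$. Then $e^{-2nT}\le x_k\le1$ and $x_{k+1}\le e^{-T}x_k$.

For a word $\alpha\in\{\pm1\}^k$, $0\le k\le n$, let $y_\alpha=\sum_{j=1}^k\alpha_jx_j$. Extend $\alpha$ to some $\omega$, so that $|H_\omega(u)-y_\alpha|\le ne^{-T}x_k$. With $\rho_0=x_k$, the lemma gives a disc $D_\alpha$ containing an odd number $z_\alpha$ of zeros of $q'$. By (3.2), for large $T$,
$$\{|y-y_\alpha|\le2e^{-T}x_k\}\ \subset\ D_\alpha\ \subset\ \{|y-y_\alpha|<x_k/2\}.$$

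For $k<n$ we have $y_{\alpha\pm}=y_\alpha\pm x_{k+1}$. So $D_{\alpha+}$ and $D_{\alpha-}$ are disjoint and contained in $D_\alpha$. Since all three counts are odd,
$$z_\alpha\ge z_{\alpha+}+z_{\alpha-}+1.$$
Words of length $n$ have $z_\alpha\ge1$. For the empty word we obtain $m-1\ge z_\emptyset\ge2^{n+1}-1$. Hence $E_{d,m}(f)\ge e^{-MC_0\sqrt d}$ for large $d$ when $m<2^{n+1}$. ∎

The hypothesis on $Y$ matters: for $Y=[0,1]$, the function $|x|$ is the argmin of the cubic $y^3-3x^2y$.

## 4. Sample-based formulation

### 4.1. A numerical scheme

Condition (2.3) is convex in $p$, so no resolution of singularities has to be computed. Given samples $y_j=f(x^{(j)})$, $j=1,\dots,L$, consider
$$
\min_{p\in\mathcal P_{d,m}}\|p\|\quad\text{s.t.}\quad p(x^{(j)},y)-p(x^{(j)},y_j)\ge1\quad\forall y\in Y\text{ with }|y-y_j|\ge\tfrac1L,\quad j=1,\dots,L, \tag{4.1}
$$
where $\|p\|$ is the Euclidean norm of the coefficients. This is a variant of the program in [HKL], with a different margin and objective. Each constraint says that a univariate polynomial is nonnegative on at most two intervals. For $m=2\kappa$ it therefore has a semidefinite representation with blocks of size at most $\kappa+1\le 2^n+1$.

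### 4.2. Generalization error

**Theorem 4.1.** *Let $f$ be piecewise analytic and $m\ge2\kappa$. Let $x^{(1)},\dots,x^{(L)},x$ be independent, with a common bounded density on $X$. There is $C$, depending also on this density, such that for large $L$ and $d\ge C\log L$ the following holds with probability at least*
$$1-\frac{m\binom{n+d}{n}+1}{L}.$$
*Problem (4.1) is feasible, and its solution satisfies $|\hat f_p(x)-f(x)|<1/L$.*

For $d=\lceil C\log L\rceil$, the failure probability is $O((\log L)^n/L)$.

*Proof.* Let $\varepsilon=L^{-a}$ with $a\ge1$ large. By (2.1), all $L+1$ points lie in $X^\varepsilon$ with probability at least $1-1/L$. In that case Theorem 2.4 shows that (4.1) is feasible, even with the constraint for $x$ added.

Whenever this enlarged problem is feasible, it has a unique solution $p^*$. Its constraint sets and the open ball $\{\|p\|<\|p^*\|\}$ have empty intersection. Let $r=\dim\mathcal P_{d,m}=m\binom{n+d}n$. By Helly's theorem, the ball and at most $r$ of the constraint sets already have empty intersection. So there are at most $r$ constraints whose individual removal changes the solution.

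By exchangeability, the probability that the enlarged problem is feasible and the constraint for $x$ is one of these is at most $r/(L+1)$. If it is feasible and that constraint is not one of them, the solution of (4.1) is $p^*$. All minimizers of $p^*(x,\cdot)$ are at distance less than $1/L$ from $f(x)$. ∎

## 5. Discussion and conclusion

The degree in $y$ needed for exponential convergence is governed by the number of cells at a corner. In the worst case, raising $m$ from $2$ to $2\kappa-1$ improves at most the constant in the root-exponential rate. At $m=2\kappa\le2^{n+1}$ the rate becomes exponential.

These results are asymptotic in $d$. The constants depend on the partition and on $f$, and we make no claim about the conditioning of (4.1).

Two questions remain open. The first is whether the dichotomy of Theorem 3.2 holds for each individual piecewise analytic function in the range $\kappa<m<2\kappa$. The second is whether a bound on $m$ in terms of $n$ alone survives for transcendental interfaces, where Lemma 2.1 is not available.

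## References

[ABR] C. Andradas, L. Bröcker, J. M. Ruiz. *Constructible Sets in Real Geometry.* Springer, 1996.

[BCR] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[BG] Yu. A. Brudnyi, M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. Math. USSR-Izv. 7:345–356, 1973.

[BHH] N. Boullé, A. Herremans, D. Huybrechs. Multivariate rational approximation of functions with curves of singularities. arXiv:2312.13202.

[BRS] R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. J. Comput. System Sci. 50:191–202, 1995.

[BW] J. M. Borwein, H. Wolkowicz. Facial reduction for a cone-convex programming problem. J. Austral. Math. Soc. Ser. A 30:369–380, 1981.

[CC] G. Calafiore, M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. Math. Program. 102:25–46, 2005.

[H] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. Ann. of Math. 79:109–326, 1964.

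[HCC] Z. He, C. Chen, M. H. Cho, J. Huang, Y. Wu. Quadratic formula-based nonlinear approximation. arXiv:2512.06246.

[HKL] D. Henrion, M. Korda, J. B. Lasserre. Polynomial argmin for recovery and approximation of multivariate discontinuous functions. arXiv:2302.06945.

[MPW] S. Marx, E. Pauwels, T. Weisser, D. Henrion, J. B. Lasserre. Semi-algebraic approximation using Christoffel–Darboux kernel. Constr. Approx. 54:391–429, 2021.

[N] D. J. Newman. Rational approximation to $|x|$. Michigan Math. J. 11:11–14, 1964.

[S] J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. Trans. Amer. Math. Soc. 105:322–357, 1962.
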